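# A Short Analysis of Boosting for Reinforcement Learning in Structured MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Boosting turns a weak supervised learner into a reinforcement learning algorithm, provided that the training distribution covers the states that matter. Do and Sorrell [5] replace this coverage requirement by an exploration bonus, and obtain a guarantee governed by the pushforward coverability of the MDP. Their analysis passes through an extended MDP, truncated policies, a tuned threshold on transition probabilities, and gradient domination. We give a proof that needs none of these. It rests on one change-of-measure inequality, applied twice in the original MDP, and it improves the dependence on the horizon and the accuracy.

## 1 Introduction

A policy search method improves a policy on the states that it samples. When it stops making progress, the policy is nearly greedy for its own value function on those states, but it may be poor elsewhere. For this reason the guarantees of conservative policy iteration [8], and of its boosted version by Brukhim et al. [4], involve a distribution mismatch coefficient, which can be infinite.

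Do and Sorrell [5] remove this coefficient. They run boosting repeatedly, start each run from the states visited by earlier policies, and reward new transitions with the weight function of Amortila et al. [2]. Their proof, to our knowledge the only earlier one, divides the states into well-covered and poorly covered ones. It then compares the learner with a policy that terminates on the latter, in an enlarged MDP.

In this work, we observe that the weight function already provides the division that is needed. It splits each transition probability into a part that the bonus pays for and a part that the earlier policies cover. A Bellman recursion then shows that every nearly greedy policy is nearly optimistic.

### 1.1 Our Results

We prove the main theorem of [5] (their Theorem 3.5, on pushforward coverability). Write $H=1/(1-\gamma)$, $A=|\mathcal A|$ and $C=C_{\mathsf{push}}$. The bounds compare as follows, with absolute constants and logarithms suppressed.

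| | [5, Theorem 3.5] | Theorem 3.2 below |
|---|---|---|
| Coefficient of the completeness error | $CH^6/\varepsilon$ | $CH^5/\varepsilon$ |
| Rounds $K$ | $CH^2/\varepsilon$ | $CH^2/\varepsilon$ |
| Outer iterations $T$ | $C^2H^{15}/\varepsilon^4$ | $C^2H^{12}/\varepsilon^4$ |
| Weak learners $N$ | $C^2A^2H^{18}/(\alpha^2\varepsilon^6)$ | $C^2A^2H^{12}/(\alpha^2\varepsilon^4)$ |
| Episodes for boosting | $C^7A^4H^{53}/(\alpha^4\varepsilon^{17})$ | $C^7A^4H^{38}/(\alpha^4\varepsilon^{13})$ |
| Episodes for weights | $C^2AH^{13}/\varepsilon^4$ | $C^2AH^6/\varepsilon^3$ |

The outer algorithm, the bonus and the two oracles are those of [5]. Inside the subroutines, we fix the step sizes, center and tune the inner booster following [7], use bounded value estimates, and reuse samples in weight estimation. The guarantees of all subroutines are proved here.

We take the completeness and realizability hypotheses in the form in which the proof in [5] uses them. Under their narrowest literal readings the theorem is false (Appendix D).

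We also treat the companion result on $L_\infty$-coverability [5, Theorem 3.2]. It is false with the printed number of rounds. We prove its error bound with more rounds and a larger sample complexity than printed.

### 1.2 Paper organization

Section 2 fixes notation and describes the boosting subroutine. Section 3 states the results, and Section 4 concludes. Related work is discussed in Appendix A. The main theorem is proved in Appendix B and the $L_\infty$ result in Appendix C. Appendix D contains the counterexamples, and Appendix E proves a known supervised boosting lemma for completeness.

## 2 Preliminaries

**Markov Decision Process.** Let $(\mathcal X,\mathcal A,P,r,\gamma,d_0)$ be a discounted MDP with countably many states, finitely many actions and rewards in $[0,1]$. We write $z=(x,a)$ for a state-action pair and $y$ for a next state.

For a reward $R(z,y)$, the value functions of a policy $\pi$ are $V_R^\pi$ and $Q_R^\pi$. We omit the subscript when $R=r$, and $V^*$ is the optimal value for $r$. A value without a state argument is averaged over $d_0$. The *greedy gap* of $\pi$ is
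$$g_R^\pi(x)=\max_aQ_R^\pi(x,a)-V_R^\pi(x)\ge0 .$$

We write $\langle D,f\rangle=\sum_xD(x)f(x)$ and $Pf(z)=\sum_yP(y\mid z)f(y)$. Likewise $Pw(z)=\sum_yP(y\mid z)w(y\mid z)$. Ratios $0/0$ are read as $0$.

Let $\tau$ be a geometric time, with $\Pr[\tau=t]=(1-\gamma)\gamma^t$. The occupancy $d_\rho^\pi$ is the law of $x_\tau$, or of $z_\tau$, when $\pi$ is run from $x_0\sim\rho$. It satisfies the flow equation
$$d_\rho^\pi(y)=\rho(y)/H+\gamma\sum_zd_\rho^\pi(z)P(y\mid z).\tag{1}$$
In particular $\rho\le Hd_\rho^\pi$. We abbreviate $d^\pi=d^\pi_{d_0}$.

**Modes of Accessing the MDP.** Every episode starts from $d_0$ and may be stopped at any time. If $\rho$ is an average of occupancies $d^{\pi^i}$, we reach a state drawn from $\rho$ by running a random $\pi^i$ for a geometric time.

### 2.1 Boosting Framework [4]

Let $\Pi$ be a base policy class and $\pi_{\mathsf{Rand}}$ the uniform policy.

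**Definition 2.1 (Weak learner).** An $\alpha$-weak learner receives $m(\varepsilon_{\mathsf w},\delta)$ independent pairs $(x,\ell)$, with $\ell\in\mathbb R^{\mathcal A}$ and $\|\ell\|_2\le1$. With probability $1-\delta$, it returns $\hat\pi\in\Pi$ such that
$$\mathbb E[\ell\cdot\hat\pi(x)]\le\alpha\inf_{\pi\in\Pi}\mathbb E[\ell\cdot\pi(x)]+(1-\alpha)\,\mathbb E[\ell\cdot\pi_{\mathsf{Rand}}(x)]+\varepsilon_{\mathsf w}.$$

Let $\Gamma$ be Euclidean projection onto the simplex $\Delta_{\mathcal A}$. A *policy tree* is a convex combination of at most $T$ policies $\Gamma[v]$, where each $v$ is a linear combination of at most $N$ base policies.

**Definition 2.2 (Policy completeness).** For a reward $R$ with range $[0,b]$ and a start distribution $\rho$, let
$$\mathcal E(R,\rho)=\frac1b\,\sup_{\text{trees }\pi}\ \inf_{\pi'\in\Pi}\ \mathbb E_{x\sim d_\rho^\pi}\Big[\max_aQ_R^\pi(x,a)-Q_R^\pi(x,\cdot)\cdot\pi'(x)\Big].$$
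We let $\mathcal E$ be an upper bound on this quantity over the pairs $(R,\rho)$ on which boosting is called. This is its role in [5, Lemmas D.1 and E.2], where $b=2H$.

The inner level of boosting is a supervised learning procedure.

**Lemma 2.3 (Internal Boost; Hazan and Singh [7]).** *Suppose we can sample pairs $(x,q)$ with $\|q\|_2\le G$. With $N$ calls to the weak learner, each on $M=m(\varepsilon_{\mathsf w},\delta')$ fresh samples, Internal Boost returns a policy $\pi'=\Gamma[v]$ such that, with probability $1-N\delta'$,*
$$\sup_{\pi\in\Pi}\mathbb E\big[q\cdot(\pi(x)-\pi'(x))\big]\le\frac G\alpha\Big(2\varepsilon_{\mathsf w}+\frac6{\sqrt N}\Big).$$

To apply it to a policy $\pi$, put $B=bH$. Draw $x\sim d_\rho^\pi$, take a uniform action $a$, and follow $\pi$ for a geometric number of further steps. Let $q$ be the coordinate vector $e_a$, multiplied by $AH$ times the reward of the last transition. Then $\mathbb E[q\mid x]=Q_R^\pi(x,\cdot)$ and $\|q\|_2\le AB$.

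In the same way, one episode gives an unbiased estimate in $[0,B]$ of $J(\pi)=\langle\rho,V_R^\pi\rangle$. Let $\hat J(\pi)$ be the average of $\lceil T^2\log(2/\delta')\rceil$ such estimates.

> **Algorithm 1: RL Boosting** with reward $R$ and start distribution $\rho$
>
> 1. Set $\eta=1/(H\sqrt T)$. Choose any $\pi\in\Pi$ and compute $\hat J(\pi)$.
> 2. Run Internal Boost for $\pi$ to get $\pi'$. Set $\pi^+=(1-\eta)\pi+\eta\pi'$ and compute $\hat J(\pi^+)$.
> 3. If $\hat J(\pi^+)\le\hat J(\pi)+B/T$, return $\pi$. Otherwise replace $\pi$ by $\pi^+$, keep its estimate, and go to step 2.

This is [5, Algorithm 1] with step size $\eta$ until progress stalls, and zero afterwards. As there, the output is the iterate with the largest estimated value.

## 3 Main results

### 3.1 Pushforward coverability

The pushforward coverability [12, 2] is
$$C=\inf_{\mu\in\Delta(\mathcal X)}\ \sup_{z,y}\frac{P(y\mid z)}{\mu(y)}=\sum_y\nu(y),\qquad\text{where }\nu(y)=\sup_zP(y\mid z).$$
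The equality holds because $P\le c\mu$ forces $\sum_y\nu(y)\le c$, and $\mu\propto\nu$ attains this value.

Given policies $\pi^0,\dots,\pi^{k-1}$, define the cover and its weight function by
$$D_k=\sum_{i=0}^{k-1}d^{\pi^i},\qquad\rho_k=\frac{D_k}k,\qquad w^k(y\mid z)=\frac{P(y\mid z)}{D_k(y)+P(y\mid z)}.$$

**Assumption 3.1 (Weight function realizability).** For each $k$, we are given in advance a class $\overline{\mathcal W}_k$ of at most $|\overline{\mathcal W}|$ functions with values in $[0,1]$, and this class contains $w^k$.

The case $\overline{\mathcal W}_k=\overline{\mathcal W}$ is what [5] assume in words and use in their Lemma E.5. Their displayed Assumption 3.4 concerns the ratios $P/d^\pi$ instead. If $\overline{\mathcal W}$ contains this ratio for each cover, that is $P/\rho_k\in\overline{\mathcal W}$, we may take $\overline{\mathcal W}_k=\{f/(k+f):f\in\overline{\mathcal W}\}$ at no cost. If it contains only the ratios $P/d^{\pi^i}$, we may take all functions $(1+\sum_{i<k}1/f_i)^{-1}$, as in [2]. This multiplies $\log|\overline{\mathcal W}|$ by at most $K$.

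> **Algorithm 2: Boosting with pushforward coverability** [5, Algorithms 3 and 4]
>
> Choose any policy $\pi^0$. For $k=1,\dots,K$:
>
> 1. Draw $n$ states $\tilde y_{k-1,1},\dots,\tilde y_{k-1,n}$ from $d^{\pi^{k-1}}$ and store them.
> 2. Draw $n$ fresh transitions $(z_j,y_j)$, with $z_j\sim\rho_k\times\mathrm{Unif}(\mathcal A)$.
> 3. Let $\hat w^k$ maximize, over $w\in\overline{\mathcal W}_k$,
> $$L(w)=\sum_{j=1}^n\Big[\log w(y_j\mid z_j)-w(y_j\mid z_j)-\sum_{i<k}w(\tilde y_{i,j}\mid z_j)\Big].$$
> 4. Obtain $\pi^k$ from Algorithm 1, with start distribution $\rho_k$ and reward $R_k=r+2\gamma H\hat w^k\in[0,2H]$.
>
> Return the best of $\pi^1,\dots,\pi^K$ for the reward $r$, using value estimates of accuracy $\varepsilon/8$.

The objective $L$ is that of [5, Algorithm 4]. Sharing its samples keeps the cost at $N_{\mathsf{weight}}=2n$ episodes per round.

The factor $\gamma$ in $R_k$ appears because the bonus $2H\hat w^k(y\mid z)$ is collected on arrival at $y$, as in [5, Lemma E.2]. Collecting it one step earlier changes only the constants below when $\gamma\ge1/2$.

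**Theorem 3.2.** *Let $\varepsilon,\delta\in(0,1)$ and $\lambda=\log(eH^2/\varepsilon)$, and suppose Assumption 3.1 holds. There are parameters*
$$K=O\Big(\frac{CH^2\lambda}\varepsilon\Big),\qquad T=O\Big(\frac{C^2H^{12}\lambda^2}{\varepsilon^4}\Big),\qquad N=\Big\lceil\frac{A^2T}{\alpha^2}\Big\rceil,$$
$$M=m\Big(\frac\alpha{A\sqrt T},\frac\delta{8KTN}\Big),\qquad N_{\mathsf{weight}}=O\Big(\frac{CAH^4\lambda\log(K|\overline{\mathcal W}|/\delta)}{\varepsilon^2}\Big)$$
*for which, with probability at least $1-\delta$, the output $\pi$ of Algorithm 2 satisfies*
$$V^*-V^\pi\le4KH^3\mathcal E+\varepsilon=O\Big(\frac{CH^5\lambda}\varepsilon\Big)\mathcal E+\varepsilon .$$

**Sample Complexity:** *For $m(\varepsilon,\delta)=\varepsilon^{-2}\log|\mathcal W|\log(1/\delta)$, the number of episodes is*
$$\widetilde O\Big(\frac{C^7A^4H^{38}\log|\mathcal W|}{\alpha^4\varepsilon^{13}}+\frac{C^2AH^6\log|\overline{\mathcal W}|}{\varepsilon^3}\Big).$$

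**Proof sketch.** Pointwise, $(1-w^k)P\le D_k$. Consider the amount by which the augmented value of $\pi^k$ falls short of $V^*$ at the next state. This amount is at most $H$, so the bonus pays for it on the part $w^kP$ of the transition. The remaining part is dominated by $D_k$, under which boosting has made the greedy gap small. The suboptimality of $\pi^k$ is therefore essentially at most the bonus it collects, and these bonuses have a logarithmic sum.

### 3.2 $L_\infty$-coverability

Suppose instead that we know a distribution $\mu$ with $d^\pi(z)\le\widetilde C\mu(z)$ for all policies $\pi$. Algorithm 2 of [5] uses the exact weights and rewards
$$w^k(z)=\frac{\widetilde C\mu(z)}{D_k(z)+\widetilde C\mu(z)},\qquad R_k=r+2Hw^k\in[0,3H].$$
Outside $\mathcal B^k=\{x:\max_aw^k(x,a)\le1/2\}$, every policy is overridden to play uniformly among the actions with $w^k>1/2$. The trees in Definition 2.2 are overridden in the same way.

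**Theorem 3.3.** *Run this algorithm with the parameters $K,T,N,M$ of Theorem 3.2, with $\widetilde C$ in place of $C$. With probability at least $1-\delta$,*
$$V^*-V^\pi\le O(\widetilde CH^5\lambda/\varepsilon)\,\mathcal E+\varepsilon .$$

**Sample Complexity:** *For the same function $m$, the number of episodes is $\widetilde O\big(\widetilde C^7A^4H^{38}\log|\mathcal W|/(\alpha^4\varepsilon^{13})\big)$.*

The statement in [5] has $K=\widetilde O(\widetilde CH/\varepsilon)$, and $H^{29}/\varepsilon^{12}$ in the sample complexity. We do not obtain these exponents. Appendix D shows that the algorithm needs $K=\Omega(H^2)$.

## 4 Conclusions

The guarantee for boosting under pushforward coverability follows from a deterministic inequality about a single round, Lemma B.1. That inequality holds for every policy and every estimated weight, so it applies to any optimizer that makes the greedy gap small on the cover. The exponents remain large, mainly because three nested loops each pay for the required accuracy. We do not know the optimal ones.

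## A Related work

The algorithm and the theorem are due to Do and Sorrell [5]. The plan of proving approximate optimism on a policy cover and then summing the bonuses comes from Agarwal et al. [1], and our proof of Theorem 3.3 is close to their argument. The weight function and its estimator are from Amortila et al. [2], building on [9]. Their analysis also uses an extended MDP and truncated policies. Optimism up to an additive deficit is a familiar device; see [6] for a recent use with policy search.

The supporting lemmas adapt standard arguments. Lemma B.2 is the stopping argument of Kakade and Langford [8], with completeness used as in [10, 4]. Lemma B.3 uses the exponential moment method for likelihood estimators [13]. Lemma B.4 is the potential argument of Xie et al. [11]. Our contribution is Lemma B.1, which replaces the constructions in [5, Appendices C and E].

## B Proof from Section 3.1

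We begin with the inequality for a single round.

**Lemma B.1.** *Fix $k\ge1$, and write $D=D_k$ and $w=w^k$. Let $\hat w$ be any function with values in $[0,1]$, let $R=r+2\gamma H\hat w$, and let $\pi$ be any policy. Put*
$$g=g_R^\pi,\qquad h(x)=\max_aP\big(\sqrt{\hat w}-\sqrt w\big)^2(x,a),\qquad u=\gamma\,\mathbb E_{z\sim d^\pi}[Pw(z)].$$
*Then*
$$V^*-V^\pi\le2H\langle D,g\rangle+12H^2\langle D,h\rangle+8H^2u .$$

*Proof.* We have $P(y\mid z)(1-w(y\mid z))=D(y)w(y\mid z)\le D(y)$. Split $P$ into its parts $wP$ and $(1-w)P$. For every function $f\ge0$ and constant $c\ge0$, this gives
$$P\min\{f,c\}\le c\,Pw+\langle D,f\rangle\qquad\text{at every }z.\tag{2}$$
Also, the inequality $(s+t)^2\le2s^2+2t^2$ gives
$$Pw\le2P\hat w+2h,\qquad P\hat w\le2Pw+2h.\tag{3}$$

*Optimism.* Let $\Delta(x)=V^*(x)-V_R^\pi(x)$, so that $\Delta\le H$. Let $s\ge0$ be the smallest number such that $P\Delta\le H\,Pw+s$ at every $z$. Put $f=g+2Hh$.

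Take any state $x$, and an action $a$ that is optimal at $x$ for the reward $r$. We have $V_R^\pi(x)\ge Q_R^\pi(x,a)-g(x)$. The Bellman equations and (3) therefore give
$$\Delta(x)\le g(x)+\gamma\,(P\Delta-2H\,P\hat w)(x,a)\le f(x)+\gamma s .$$
Hence $\Delta\le\min\{f,H\}+\gamma s$, and (2) gives
$$P\Delta\le H\,Pw+\langle D,f\rangle+\gamma s .$$
By minimality, $s\le\langle D,f\rangle+\gamma s$, so $s\le H\langle D,f\rangle$. Since $d_0\le HD$ by (1),
$$V^*-V_R^\pi\le\langle d_0,f\rangle+\gamma s\le2H\langle D,g\rangle+4H^2\langle D,h\rangle.\tag{4}$$

*Cost of the bonus.* Since $h\le1$, equations (1) and (2) give
$$\langle d^\pi,h\rangle=\langle d_0,h\rangle/H+\gamma\,\mathbb E_{d^\pi}[Ph]\le u+2\langle D,h\rangle .$$
By (3),
$$V_R^\pi-V^\pi=2\gamma H^2\,\mathbb E_{d^\pi}[P\hat w]\le4H^2\big(u+\langle d^\pi,h\rangle\big)\le8H^2\big(u+\langle D,h\rangle\big).\tag{5}$$
Adding (4) and (5) proves the lemma. ∎

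Let $g_k,h_k,u_k$ denote these quantities for $\pi^k$ and $\hat w^k$. Each is controlled by one of the following lemmas, which are proved in Appendix B.1.

**Lemma B.2.** *Algorithm 1 stops within $T$ iterations. With probability $1-3TN\delta'$, its output satisfies*
$$\langle\rho,g_R^\pi\rangle\le bH(\mathcal E+H\xi),\qquad\text{where }\xi=\frac5{\sqrt T}+\frac A\alpha\Big(2\varepsilon_{\mathsf w}+\frac6{\sqrt N}\Big).$$

**Lemma B.3.** *For each $k$, with probability $1-\delta''$,*
$$\langle D_k,h_k\rangle\le\frac{4kA}n\log\frac{|\overline{\mathcal W}|^2}{\delta''}.$$

**Lemma B.4.** *Let $\nu\ge0$ have total mass $C$. Let $q_1,\dots,q_K$ have mass at most $1$ and satisfy $0\le q_k\le\nu$. Then*
$$\sum_{k=1}^K\Big\langle q_k,\frac\nu{\nu+q_1+\dots+q_{k-1}}\Big\rangle\le2C\log(1+K/C).$$

*Proof of Theorem 3.2.* Let $q_k(y)=\gamma\sum_zd^{\pi^k}(z)P(y\mid z)$. Then $q_k\le\nu$, and $q_k\le d^{\pi^k}$ by (1). Since $P\le\nu$, it follows that $w^k\le\nu/(\nu+q_1+\dots+q_{k-1})$. Lemma B.4 thus gives $\sum_ku_k\le2C\log(1+K/C)$.

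Take $\delta'=\delta/(8KTN)$ and $\delta''=\delta/(2K)$. Our choices of $N$ and $M$ give $\xi\le13/\sqrt T$. Average Lemma B.1 over the rounds, using Lemma B.2 with $b=2H$ and Lemma B.3. With probability at least $1-7\delta/8$,
$$\frac1K\sum_{k=1}^K\big(V^*-V^{\pi^k}\big)\le4KH^3\mathcal E+\frac{52KH^4}{\sqrt T}+\frac{48KAH^2}n\log\frac{2K|\overline{\mathcal W}|^2}\delta+\frac{16CH^2}K\log\Big(1+\frac KC\Big).\tag{6}$$
Each of the last three terms is at most $\varepsilon/4$ if, for a large enough absolute constant $c$,
$$K=\Big\lceil\frac{cCH^2\lambda}\varepsilon\Big\rceil,\qquad T=\Big\lceil\Big(\frac{208KH^4}\varepsilon\Big)^2\Big\rceil,\qquad n=\Big\lceil\frac{192KAH^2}\varepsilon\log\frac{2K|\overline{\mathcal W}|^2}\delta\Big\rceil .$$

By Hoeffding's inequality, $O(H^2\varepsilon^{-2}\log(K/\delta))$ episodes per policy make all the final estimates $\varepsilon/8$-accurate with probability $1-\delta/8$. The final selection then loses at most $\varepsilon/4$.

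Each round uses at most $TNM+2n$ episodes, plus $\widetilde O(T^3)$ for value estimates. For the stated $m$, we have $TNM=\widetilde O(T^3A^4\alpha^{-4}\log|\mathcal W|)$. Multiplying by $K$ gives the sample complexity. ∎

### B.1 Support proofs for pushforward coverability

*Proof of Lemma B.2.* The estimates lie in $[0,B]$, and each accepted step raises the estimate by more than $B/T$. So one of the first $T$ steps is rejected.

With probability $1-3TN\delta'$, every call to Internal Boost succeeds and, by Hoeffding's inequality, every estimate is within $B/T$ of its mean. At the rejected step we then have $J(\pi^+)-J(\pi)\le3B/T$.

Let $\mathrm{adv}(x)=Q_R^\pi(x,\cdot)\cdot(\pi'(x)-\pi(x))\in[-B,B]$. Runs of $\pi$ and $\pi^+$ can be coupled so that they differ before time $\tau$ with probability at most $\eta\,\mathbb E\tau\le\eta H$. The performance difference identity [8], which is the equality below, gives
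$$J(\pi^+)-J(\pi)=\eta H\langle d_\rho^{\pi^+},\mathrm{adv}\rangle\ge\eta H\big(\langle d_\rho^\pi,\mathrm{adv}\rangle-2B\eta H\big).$$
Since $\eta H=1/\sqrt T$, we obtain $\langle d_\rho^\pi,\mathrm{adv}\rangle\le5B/\sqrt T$.

Finally, $g_R^\pi-\mathrm{adv}=\max_aQ_R^\pi-Q_R^\pi\cdot\pi'$. By Definition 2.2 and Lemma 2.3, its mean under $d_\rho^\pi$ is at most $b\mathcal E+(AB/\alpha)(2\varepsilon_{\mathsf w}+6/\sqrt N)$. Thus $\langle d_\rho^\pi,g_R^\pi\rangle\le b\mathcal E+B\xi$. The claim follows from $\rho\le Hd_\rho^\pi$ and $g_R^\pi\ge0$. ∎

*Proof of Lemma B.3.* The function $w^k$ determines $D_k$. Indeed, $D_k(y)=P(y\mid z)(1/w^k(y\mid z)-1)$ if some $P(y\mid z)$ is positive, and otherwise $D_k(y)=kd_0(y)/H$. So $D_k$ has at most $|\overline{\mathcal W}|$ possible values.

Fix one such value $D$, with weight $w^*$, and fix $w\in\overline{\mathcal W}_k$. Put
$$\psi=e^{-(w-w^*)/2},\qquad\sigma=(\sqrt w-\sqrt{w^*})^2\in[0,1],\qquad\bar\sigma=\mathbb E_z[P\sigma(z)],$$
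where $z\sim(D/k)\times\mathrm{Unif}(\mathcal A)$. If $D_k=D$ and $\hat w^k=w$, then $L(w)\ge L(w^*)$. Markov's inequality for $e^{(L(w)-L(w^*))/2}$ gives
$$\Pr[D_k=D,\ \hat w^k=w]\le\mathbb E\Big[\mathbf 1\{D_k=D\}\prod_j\big(\psi\sqrt{w/w^*}\big)(y_j\mid z_j)\prod_{i<k}\psi(\tilde y_{i,j}\mid z_j)\Big].$$

On the event $D_k=D$, the conditional law of the fresh transitions given all earlier samples depends only on $D$. We may therefore hold these transitions fixed and integrate the earlier samples first.

Given the past, $\psi(\tilde y_{i,j}\mid z_j)$ has mean at most $\exp\langle d^{\pi^i},\psi(\cdot\mid z_j)-1\rangle$, because $t\le e^{t-1}$. After dividing each factor by this bound, the product over $i$ and $j$ has mean at most one. On the event $D_k=D$, the bounds multiply to $\prod_j\exp\langle D,\psi(\cdot\mid z_j)-1\rangle$.

Now integrate each $y_j$, using $t\le e^{t-1}$ again. The probability is at most $(\mathbb E_ze^{F(z)})^n$, where
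$$F(z)=\sum_y\Big[P\cdot\big(\psi\sqrt{w/w^*}-1\big)+D\cdot(\psi-1)\Big]=\sum_y(D+P)\Big[\big(1-w^*+\sqrt{ww^*}\big)\psi-1\Big].$$
Here we used $P=(D+P)w^*$. Next,
$$\big(1-w^*+\sqrt{ww^*}\big)\psi\le e^{\sqrt{ww^*}-w^*}\psi=e^{-\sigma/2}\le1-\sigma/3 .$$
So $e^{F(z)}\le e^{-P\sigma(z)/3}\le1-P\sigma(z)/4$, and the probability is at most $e^{-n\bar\sigma/4}$.

Take a union bound over the pairs $(D,w)$. With probability $1-\delta''$, the realized pair has $\bar\sigma\le(4/n)\log(|\overline{\mathcal W}|^2/\delta'')$. Bounding the maximum over actions by their sum gives $\langle D_k,h_k\rangle\le kA\bar\sigma$. ∎

*Proof of Lemma B.4.* Let $S_k=q_1+\dots+q_k$. Since $t\le2\log(1+t)$ on $[0,1]$, at every point with $\nu>0$ we have
$$\sum_k\frac{q_k}{\nu+S_{k-1}}\le2\sum_k\log\frac{\nu+S_k}{\nu+S_{k-1}}=2\log\Big(1+\frac{S_K}\nu\Big).$$
Sum against $\nu$, and apply Jensen's inequality for the distribution $\nu/C$. ∎

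## C Proof from Section 3.2

*Proof of Theorem 3.3.* Fix $k$. Let $\Delta(x)=\max\{0,V^*(x)-V_{R_k}^{\pi^k}(x)\}$ and $g=\mathbf 1_{\mathcal B^k}\,g_{R_k}^{\pi^k}$. Let $\pi^*$ be a deterministic optimal policy for $r$.

Outside $\mathcal B^k$, the immediate reward of $\pi^k$ exceeds $H$, so $\Delta=0$ there. With the Bellman equations inside $\mathcal B^k$, this gives $\Delta(x)\le g(x)+\gamma P\Delta(x,\pi^*(x))$ at every state. On $\mathcal B^k$ we have $d^{\pi^*}\le\widetilde C\mu\le D_k$. Iterating,
$$V^*-V_{R_k}^{\pi^k}\le H\langle d^{\pi^*},g\rangle\le H\langle D_k,g\rangle .$$

Give Internal Boost the labels $q\mathbf 1_{\mathcal B^k}(x)$. Since $\mathrm{adv}$ vanishes outside $\mathcal B^k$, the proof of Lemma B.2 applies to this $g$, with $b=3H$.

The value of the bonus is $V_{R_k}^{\pi^k}-V^{\pi^k}=2H^2\,\mathbb E_{d^{\pi^k}}[w^k]$. Apply Lemma B.4 on state-action pairs, with $\nu=\widetilde C\mu$ and $q_k=d^{\pi^k}$. We obtain
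$$\frac1K\sum_k\big(V^*-V^{\pi^k}\big)\le3KH^3(\mathcal E+H\xi)+\frac{4\widetilde CH^2}K\log\Big(1+\frac K{\widetilde C}\Big).$$
This is at most the right side of (6) with $C=\widetilde C$, and we conclude as before. ∎

## D Discussion of the hypotheses

**Completeness for $r$ alone does not suffice.** Take $\Pi=\{\pi_{\mathsf{Rand}}\}$, so that every tree equals $\pi_{\mathsf{Rand}}$. Take a chain of $l$ steps in which one of two actions advances and the other leads to a dead end. The final state is absorbing, and it alone gives reward $1$.

With $H=2l$, we have $C\le l+2$, $V^*\ge H/2$ and $V^{\pi_{\mathsf{Rand}}}\le H2^{-l}$. The greedy gap for $r$ is at most $V^{\pi_{\mathsf{Rand}}}(x)$. So the completeness error for $r$, from $d_0$ or from any cover, is at most $H2^{-l}$. A bound with this error in place of $\mathcal E$ fails for large $l$.

**Searching only the ratios $P/d^\pi$ for $\pi\in\Pi$ does not suffice.** Take states $x,x',x''$, with $\gamma=0.9$ and $d_0$ uniform on $\{x,x'\}$. Both $x'$ and $x''$ lead to $x''$ with no reward. At $x$, action 1 earns $1$ and leads to $x''$, while action 2 earns $0$ and leads to $x'$.

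Let $\Pi$ contain all deterministic policies, so that $\mathcal E=0$, and let $\overline{\mathcal W}=\{P/d^\pi:\pi\in\Pi\}$. Every policy has $0<d^\pi(x')\le0.1$ and $d^\pi(x'')\ge0.81$. So every member of $\overline{\mathcal W}$ is at least $10$ on entering $x'$ and below $2$ on entering $x''$. Whichever member is selected, action 2 is strictly better for the augmented reward. Accurate boosting therefore loses nearly $1/2$ in every round.

**The $L_\infty$ algorithm needs $\Omega(H^2)$ rounds.** Let $H\ge2$. At a state $x$, two actions with no reward lead to absorbing states with rewards $1$ and $0$ respectively. Let $d_0$ put mass $1/H$ on $x$ and the rest on the absorbing state with reward $0$. Let $\Pi$ contain all deterministic policies, and let $\mu$ be uniform on the six state-action pairs.

Then $\mathcal E=0$, $3\le\widetilde C\le6$ and $D_k(x,a)\le k/H^2$. For $k<H^2/2$, both actions at $x$ have weight above $1/2$. So $\pi^k$ is forced to be uniform there, and it loses $\gamma/2\ge1/4$. For $\varepsilon=1/10$ and large $H$, this contradicts the choice $K=O(H\log H)$ in [5, Theorem 3.2].

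## E Supporting lemma

The following argument is that of Hazan and Singh [7], which [5] use as a black box.

*Proof of Lemma 2.3.* The function $\phi_q(v)=-q\cdot v+G\operatorname{dist}(v,\Delta_{\mathcal A})$ is convex and $2G$-Lipschitz, and it satisfies $-q\cdot\Gamma[v]\le\phi_q(v)$. Its Moreau envelope is
$$\Phi_q(v)=\min_{v'}\Big\{\phi_q(v')+\frac{\|v-v'\|^2}{2\beta}\Big\}.$$
This envelope is convex, $2G$-Lipschitz and $(1/\beta)$-smooth, and $\phi_q-2\beta G^2\le\Phi_q\le\phi_q$ [3].

Internal Boost starts from $v_0=\pi_{\mathsf{Rand}}$. At step $j$, it calls the weak learner on the pairs $\big(x,\nabla\Phi_q(v_{j-1}(x))/(2G)\big)$ and receives $\pi_j$. It then sets
$$\bar\pi_j=\pi_{\mathsf{Rand}}+\frac{\pi_j-\pi_{\mathsf{Rand}}}\alpha,\qquad v_j=(1-\theta_j)v_{j-1}+\theta_j\bar\pi_j,\qquad\theta_j=\frac2{j+1}.$$
It returns $\Gamma[v_N]$. Adding a multiple of $\pi_{\mathsf{Rand}}$ does not change a projection, so the output has the required form.

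Suppose all $N$ calls succeed, and fix $\pi\in\Pi$. Definition 2.1 gives
$$\mathbb E\big[\nabla\Phi_q(v_{j-1})\cdot(\bar\pi_j-\pi)\big]\le2G\varepsilon_{\mathsf w}/\alpha .$$
Also $\|\bar\pi_j-v_{j-1}\|^2\le2/\alpha^2$, since both points lie in the simplex dilated by $1/\alpha$.

Let $e_j=\mathbb E[\Phi_q(v_j)-\Phi_q(\pi)]-2G\varepsilon_{\mathsf w}/\alpha$. Smoothness and convexity give
$$e_j\le(1-\theta_j)e_{j-1}+\frac{\theta_j^2}{\beta\alpha^2}.$$
Multiplying by $j(j+1)$ and summing gives $e_N\le4/(\beta\alpha^2N)$. Hence
$$\mathbb E\big[q\cdot(\pi-\Gamma[v_N])\big]\le2\beta G^2+\frac4{\beta\alpha^2N}+\frac{2G\varepsilon_{\mathsf w}}\alpha .$$
Taking $\beta=1/(G\alpha\sqrt N)$ completes the proof. ∎
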